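\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,paralist,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[square,comma,numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}\,}
\newcommand{\EM}{\cE_{\cM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{rowSpan}}
\newcommand{\col}{\operatorname{colSpan}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\an}[1]{\|#1\|_{\mathscr{A}}}
\newcommand{\dn}[1]{\|#1\|_{\mathscr{A}}^{*}}

\begin{document}
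\title{Consistent Collective Matrix Completion without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Gunasekar, Yamada, Yin and Chang on the exact recovery of a jointly low rank collection of matrices by atomic norm minimization. We give a short primal proof: once descent directions are normalized in a weighted entrywise $\ell_1$ norm, a single exponential moment bound shows that none of them vanishes on the sample. The proof needs no dual certificate, no golfing scheme and no separate injectivity estimate. It also saves a logarithmic factor in the sample complexity and lowers the failure probability. The statement requires one correction. The original proof relies on a subgradient inclusion that does not follow from its hypotheses, and we show by a rank two example that the theorem as printed is false. We therefore state the inclusion explicitly, and show that it is automatic when the model space is suitably defined.
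\end{abstract}

\section{Introduction}\label{sec:intro}
Data on several kinds of entities, such as users, items and features, often arrive as a family of partially observed matrices, one for each related pair of kinds. If every entity carries the same latent vector in all the matrices where it appears, then observations of one matrix say something about the others. \emph{Collective matrix completion} is the problem of filling in the whole family at once.

Gunasekar et al.~\cite[Theorem~1]{gyyc} state that a convex program solves this problem exactly when an entity type with $n_k$ instances takes part in about $n_kR\log^2N$ observations, where $R$ is the joint rank and $N=\sum_kn_k$. Their argument adapts that of Gross~\cite{gross} and Recht~\cite{recht}, which is still the textbook route to exact completion~\cite{bss} and is the simplest earlier one known to us. It has three parts:
\begin{inparaenum}[(a)]
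\item the sampling operator is shown to be almost isometric on a model space $T$;
\item optimality is reduced to the existence of an approximate dual certificate;
\item the certificate is built iteratively from about $\log N$ independent batches of samples, with two further concentration estimates for each batch.
\end{inparaenum}

In this paper we dispense with all three. The incoherence assumptions are entrywise bounds, so they pair naturally with an entrywise $\ell_1$ norm of the error. In that norm, H\"older's inequality controls the components of a descent direction along $T$ and along $T^\perp$ in one step. Our contributions are as follows.
\begin{asparaenum}[(i)]
\item We prove exact recovery with one logarithm in place of two and with explicit constants (Theorem~\ref{thm:main}). The proof consists of Sec.~\ref{sec:proof} and two standard lemmas, whose short proofs are in Appendices~\ref{app:mgf} and~\ref{app:escape}. The only result it quotes is the Golden--Thompson inequality.
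\item We show that the statement printed in \cite{gyyc} is false (Proposition~\ref{prop:counter}). What it lacks is a subgradient inclusion that \cite{gyyc} uses without proof. This is our Assumption~\ref{ass:sub}; all our other hypotheses are those of \cite{gyyc} or weaker.
\item We verify the inclusion for model spaces that are available for every collective--matrix, and for the original model space when the entity graph is complete bipartite and the factors have full rank (Proposition~\ref{prop:sub}).
\end{asparaenum}

The closest precedent for our method is the elementary proof by Cohen and Peng~\cite[Sec.~8]{cp} that random sampling preserves the $\ell_1$ norm on a subspace, a result going back to Talagrand~\cite{tal}. The sequence of symmetrization, contraction, projection and $\ell_1$--$\ell_\infty$ duality is taken from there. Gong et al.~\cite{glm} study the sampled $\ell_1$ norm on the tangent space of a low rank matrix. Our addition is the observation that the subspace argument extends to the whole descent cone (Lemma~\ref{lem:cone}), where it yields exact recovery. Descent cones and their random widths are standard tools in the Euclidean normalization~\cite{crpw,tropp}, in which entry sampling is badly conditioned~\cite{ks}. Symmetrization and contraction are also familiar from approximate completion~\cite{nw}.

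Among other related work, the shared factor model is due to Singh and Gordon~\cite{sg} and its convex formulation to Bouchard et al.~\cite{byg}; Alaya and Klopp~\cite{ak} treat noisy collective completion. For a single matrix, exact recovery was first proved by Cand\`es and Recht~\cite{cr}, and Chen~\cite{chen} removed the entrywise condition on the sign matrix. Hariri~\cite{hariri} and Yan et al.~\cite{yan} recently obtained a single logarithm without that condition. Both construct dual certificates, analyzed by trace moments and by $U$--statistics respectively.

\section{Collective--Matrix Structure}\label{sec:cmf}
We recall the framework of \cite{gyyc} and largely keep its notation.

\subsection{Basic Notations}
The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For a subspace $T$, the orthogonal complement is $T^\perp$ and the orthogonal projection is $P_T$. Expectation is written $\mathbf{E}$, and logarithms are natural.

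\subsection{Collective--Matrix Representation}
There are $K\ge2$ entity types, with $n_k$ instances of type $k$ and $N=\sum_kn_k$. They are the vertices of a connected simple graph $\cG$ with $V$ edges. Edge $v$ joins types $r_v$ and $c_v$ and carries a \emph{view} $X_v\in\R^{n_{r_v}\times n_{c_v}}$. The lists $\cX=[X_v]_{v=1}^V$, called \emph{collective--matrices}, form a Euclidean space $\fX$ with $\ip{\cX}{\cY}=\sum_v\tr(X_v^\top Y_v)$ and norm $\|\cdot\|_F$. We index entries by $a=(v,i,j)$, write $\cE^{(a)}$ for the standard basis, and put $\cX_a=\ip{\cX}{\cE^{(a)}}$.

The \emph{block matrix} $\cB(\cX)$ is the symmetric $N\times N$ matrix with $X_v$ in block $(r_v,c_v)$, with $X_v^\top$ in block $(c_v,r_v)$, and with zeros elsewhere. The \emph{entity matrix} $\mathbb{X}_k\in\R^{n_k\times m_k}$ consists of the blocks $(k,l)$ with $l$ adjacent to $k$. Thus $m_k\le N$ is the total size of the types adjacent to $k$.

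\subsection{Atomic Decomposition of Collective--Matrices}
The \emph{atomic norm} $\an{\cdot}$ is the gauge of the convex hull of the collective--matrices $[u_{r_v}u_{c_v}^\top]_{v=1}^V$, where $u=(u_1,\dots,u_K)$ ranges over the unit vectors of $\R^N$. Suppose that $\cG$ is bipartite. Negating $u$ on one side of $\cG$ shows that the hull is centrally symmetric and that the spectrum of each $\cB(\cY)$ is symmetric about zero. The hull spans $\fX$, so $\an{\cdot}$ is a norm. Its dual norm satisfies
\begin{equation}\label{eq:dual}
\dn{\cY}=\max_{\|u\|_2=1}\tfrac12u^\top\cB(\cY)u=\tfrac12\|\cB(\cY)\|_2\le\tfrac12\|\cY\|_F,
\end{equation}
where the last step uses $2\|\cB(\cY)\|_2^2\le\|\cB(\cY)\|_F^2=2\|\cY\|_F^2$. A \emph{sign} of $\cX$ is any $\cE\in\fX$ with $\dn{\cE}=1$ and $\ip{\cE}{\cX}=\an{\cX}$.

\section{Convex Collective--Matrix Completion}\label{sec:convex}
A fixed $\cM\in\fX\setminus\{0\}$ is observed without noise at a list of positions $\Omega=(a_1,\dots,a_{|\Omega|})$, in which repetitions are allowed.

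\subsection{Assumptions}\label{sec:ass}
Assumptions \ref{ass:lr}--\ref{ass:samp} are those of \cite{gyyc}, except that we allow the \emph{model space} $T$ to be any fixed linear subspace of $\fX$.

\begin{assumption}[Joint factorization]\label{ass:lr}
There are $U_k\in\R^{n_k\times R}$ with $M_v=U_{r_v}U_{c_v}^\top$ for all $v$, and $R$ is the least dimension for which this is possible.
\end{assumption}

\begin{assumption}[Incoherence]\label{ass:inc}
There is a sign $\EM\in T$ of $\cM$ such that, for every $a=(v,i,j)$,
\[
\|P_T\cE^{(a)}\|_F^2\le\frac{\mu_0R}{m_{r_v}}+\frac{\mu_0R}{m_{c_v}},
\qquad (\EM)_a^2\le\frac{\mu_1R}{N^2}.
\]
\end{assumption}

\begin{assumption}[Bipartite graph]\label{ass:g}
The graph $\cG$ is bipartite.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:samp}
Positive numbers $|\Omega_k|$ with sum $2|\Omega|$ are given. Each $a_s$ is drawn independently, by choosing type $k$ with probability $|\Omega_k|/(2|\Omega|)$ and then a uniform entry of the $k$th entity matrix. Equivalently, for $a=(v,i,j)$,
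\[
\Pr(a_s=a)=\frac{p_a}{|\Omega|},\qquad
p_a=\frac{|\Omega_{r_v}|}{2n_{r_v}m_{r_v}}+\frac{|\Omega_{c_v}|}{2n_{c_v}m_{c_v}}.
\]
\end{assumption}

In \cite[Sec.~3.1]{gyyc} the model space is described twice, once directly and once through its complement:
\begin{align*}
T_1&=\operatorname{span}\{\cY:\ \text{every edge has an end $k$ with }\row(\mathbb{Y}_k)\subseteq\row(\mathbb{M}_k)\},\\
T_2&=\{\cW:\ \row(W_v)\perp\row(M_v)\text{ and }\col(W_v)\perp\col(M_v)\text{ for all }v\}^\perp.
\end{align*}
Restricting the rows of $\mathbb{Y}_k$ to a single view shows that $T_1\subseteq T_2$. Lemma~1 of \cite{gyyc} identifies the two spaces, but they can differ. For two rank one $n\times n$ views with a common left factor, their dimensions are $3n-1$ and $4n-2$. Leaving $T$ arbitrary lets us treat both.

The proof in \cite[Appendix~D]{gyyc} begins by asserting the following property. We list it separately because it can fail.

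\begin{assumption}[Subgradient inclusion]\label{ass:sub}
If $\cW\in T^\perp$ and $\dn{\cW}\le1$, then $\EM+\cW$ is a subgradient of the atomic norm at $\cM$. That is, $\an{\cM+\Delta}\ge\an{\cM}+\ip{\EM+\cW}{\Delta}$ for all $\Delta\in\fX$.
\end{assumption}

This is a compatibility condition between $T$ and $\EM$, and it can be met for every $\cM$.

\begin{proposition}\label{prop:sub}
Under Assumptions \ref{ass:lr} and \ref{ass:g}, in each of the following cases $\EM\in T$ and Assumption~\ref{ass:sub} holds.
\begin{compactenum}[(a)]
\item $\EM$ is any sign of $\cM$, and $T=\{\cW:\cB(\cW)\cB(\EM)=0\}^\perp$.
\item $\EM$ is a sign of the form $[U_{r_v}S_vU_{c_v}^\top]_v$, and $T=\{\cW:U_{r_v}^\top W_v=0,\ W_vU_{c_v}=0\ \forall v\}^\perp$. Such a sign always exists, and $T=T_2$ if every $U_k$ has rank $R$.
\item $\cG$ is complete bipartite (for example, a star), every $U_k$ has rank $R$, $T=T_1$, and $\EM$ is any sign in $T_1$.
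\end{compactenum}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:sub}.

\subsection{Atomic Norm Minimization}
The estimator is that of \cite{gyyc}:
\begin{equation}\label{eq:est}
\min_{\cX\in\fX}\ \an{\cX}\quad\text{subject to}\quad\cX_a=\cM_a\ \text{ for all }a\in\Omega.
\end{equation}

\section{Main Results}\label{sec:main}
We first state the recovery guarantee, and then show that it fails without Assumption~\ref{ass:sub}.

\subsection{Consistency under the Noise--Free Model}
\begin{theorem}\label{thm:main}
Let the assumptions of Sec.~\ref{sec:ass} hold, let $\beta\ge1$ and $c>0$, and suppose that
\begin{compactenum}[(i)]
\item $|\Omega_k|\ge512\,\mu_0n_kR\beta\log N$ for all $k$,
\item $|\Omega|\ge256\,c^{-1}\mu_1NR\beta\log N$,
\item $\frac{|\Omega_k|}{n_km_k}\ge c\,\frac{|\Omega|}{N^2}$ for all $k$.
\end{compactenum}
Then $\cM$ is the unique solution of \eqref{eq:est} with probability at least $1-N^{-\beta}$.
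\end{theorem}

To compare this with \cite[Theorem~1]{gyyc}, put $q_k=|\Omega_k|/(n_km_k)$ and $\kappa=3|\Omega|\sqrt{\max_kq_k}/\min_kq_k$. There, conditions (i) and (ii) have unspecified large constants and an extra factor $\log(N\kappa)$, and (ii) has $\max\{\mu_0,\mu_1\}$ in place of $\mu_1$. The failure probability is $N^{1-\beta}(1+c_2\log(N\kappa))$. Since $\min_kq_k\le p_a\le|\Omega|$, we have $\kappa\ge3$ and $\log(N\kappa)>1$. Hence those sample requirements imply ours, and our probability bound implies theirs.

\subsection{A Counterexample to the Printed Statement}
\begin{proposition}\label{prop:counter}
Let $\cG$ be the path on four types, each of size $n\ge2$. There is an $\cM$ that satisfies Assumptions \ref{ass:lr}--\ref{ass:g} with $R=2$, $\mu_0=5$ and $\mu_1=32$, both for $T=T_1$ and for $T=T_2$, and that solves \eqref{eq:est} with probability at most $|\Omega|/(3n^2)$ under uniform sampling.
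\end{proposition}
\noindent The proof is in Appendix~\ref{app:counter}. Uniform sampling is the case $q_k=|\Omega|/(3n^2)$ of Assumption~\ref{ass:samp}, and it satisfies (iii) with $c=1$. Take $|\Omega|=\lceil n^{3/2}\rceil$ and $\beta=2$. Whatever the constants, all hypotheses of \cite[Theorem~1]{gyyc} then hold for large $n$, yet the probability of recovery tends to zero.

\subsection{Discussion and Open Questions}
By Proposition~\ref{prop:sub}(a), the correction can be confined to a definition. If $T$ is the space given there, the statement of \cite{gyyc} holds with no added hypothesis. For a single matrix with its usual sign, that space is the usual tangent space. In case (c) nothing needs to be changed. In general $\mu_0$ depends on the choice of $T$, and Proposition~\ref{prop:counter} shows that it is not always enough to measure it on $T_1$ or $T_2$.

Like the theorem of \cite{gyyc}, ours involves $\mu_1$. For a single matrix this parameter is known to be unnecessary~\cite{chen,hariri,yan}. We do not recover those results, and it would be interesting to know whether they have an equally short proof.

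\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Call $\Delta\ne0$ a \emph{descent direction} if $\an{\cM+\Delta}\le\an{\cM}$. Unique recovery fails exactly when some descent direction vanishes on $\Omega$. We bound the probability of this event in three steps:
\begin{compactenum}
\item reduce it to the correlation of descent directions with a randomly signed sample $\Xi$;
\item bound that correlation by the spectral norm of one matrix $L(\Xi)$;
\item estimate an exponential moment of this norm.
\end{compactenum}
With independent uniform signs $\varepsilon_s\in\{\pm1\}$, independent of $\Omega$, define
\[
\|\cX\|_{(1)}=\sum_a\sqrt{p_a}\,|\cX_a|,\qquad
\|\cX\|_{(\infty)}=\max_a\frac{|\cX_a|}{\sqrt{p_a}},\qquad
\Xi=\sum_{s=1}^{|\Omega|}\varepsilon_s\frac{\cE^{(a_s)}}{\sqrt{p_{a_s}}}.
\]
The two norms are dual to each other. The first step is the usual symmetrization and contraction argument~\cite{lt}, written out in Appendix~\ref{app:escape}.

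\begin{lemma}\label{lem:escape}
For every nonempty $S\subseteq\{\Delta:\|\Delta\|_{(1)}=1\}$ and every $\theta>0$,
\[
\Pr(\text{some }\Delta\in S\text{ vanishes on }\Omega)\le e^{-\theta}\,\Ex\sup_{\Delta\in S}e^{2\theta\ip{\Xi}{\Delta}}.
\]
\end{lemma}

\subsection{Descent Directions}
Let $\eta=\|\EM\|_{(\infty)}$. For $\cY\in\fX$ define the block diagonal symmetric matrix
\[
L(\cY)=\operatorname{diag}\Big(\frac{(P_T\cY)_b}{\sqrt{p_b}}\Big)_b\ \oplus\ \eta\,\cB(P_{T^\perp}\cY),
\]
where $b$ runs over all positions. The map $L$ is linear. As $\cG$ is bipartite, there are at most $N^2/4$ positions, so $L(\cY)$ has at most $N^2/4+N\le N^2$ rows.

\begin{lemma}\label{lem:cone}
For every descent direction $\Delta$ and every $\cY\in\fX$, we have $\ip{\cY}{\Delta}\le2\|L(\cY)\|_2\|\Delta\|_{(1)}$.
\end{lemma}
\begin{proof}
If $\cW\in T^\perp$ and $\dn{\cW}\le1$, Assumption~\ref{ass:sub} gives $\ip{\cW}{\Delta}\le-\ip{\EM}{\Delta}\le\eta\|\Delta\|_{(1)}$. Therefore
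\[
\ip{\cY}{\Delta}=\ip{P_T\cY}{\Delta}+\ip{P_{T^\perp}\cY}{\Delta}
\le\big(\|P_T\cY\|_{(\infty)}+\eta\dn{P_{T^\perp}\cY}\big)\|\Delta\|_{(1)}.
\]
By \eqref{eq:dual}, each term in parentheses is at most $\|L(\cY)\|_2$.
\end{proof}

\subsection{Optimality of $\cM$}
Put $\delta=1/(256\beta\log N)$. Condition (i) gives the first inequality below. Conditions (ii) and (iii) give $p_a\ge\mu_1R/(\delta N)$, which yields the other two:
\begin{equation}\label{eq:hyp}
\|P_T\cE^{(a)}\|_F^2\le\delta p_a,\qquad \eta^2\le\frac{\delta}{N}\le\delta^2p_a\qquad\text{for all }a.
\end{equation}
The last one uses $\mu_1R\ge\|\EM\|_F^2\ge4$, which follows from \eqref{eq:dual}. We claim that
\begin{equation}\label{eq:L}
\|L(\cE^{(a)})\|_2\le\delta\sqrt{p_a}\quad\text{for all }a,\qquad\sum_aL(\cE^{(a)})^2\preccurlyeq\delta I.
\end{equation}

\emph{First block.} Its $b$th diagonal entry is $\ip{P_T\cE^{(a)}}{P_T\cE^{(b)}}/\sqrt{p_b}$. By Cauchy--Schwarz and \eqref{eq:hyp}, this is at most $\delta\sqrt{p_a}$ in absolute value. The sum of its squares over $a$ is $\|P_T\cE^{(b)}\|_F^2/p_b\le\delta$.

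\emph{Second block.} By \eqref{eq:dual}, its norm is at most $\eta\le\delta\sqrt{p_a}$. Fix $x=(x_1,\dots,x_K)\in\R^N$. Composing the linear map $\cY\mapsto\cB(\cY)x$ with an orthogonal projection cannot increase its Hilbert--Schmidt norm, so
\[
\sum_a\|\cB(P_{T^\perp}\cE^{(a)})x\|_2^2\le\sum_a\|\cB(\cE^{(a)})x\|_2^2=\sum_km_k\|x_k\|_2^2\le N\|x\|_2^2.
\]
Since $\eta^2N\le\delta$, this proves \eqref{eq:L}.

Now $L(\Xi)$ is the sum of the i.i.d.\ matrices $Z_s=\varepsilon_sL(\cE^{(a_s)})/\sqrt{p_{a_s}}$, and \eqref{eq:L} says that $\|Z_s\|_2\le\delta$ and $|\Omega|\,\Ex Z_s^2\preccurlyeq\delta I$. Let $S$ consist of the descent directions, rescaled to have $\|\Delta\|_{(1)}=1$, and take $\theta=1/(32\delta)$. Lemmas \ref{lem:escape} and~\ref{lem:cone}, followed by the standard moment bound of Lemma~\ref{lem:mgf} with $t=4\theta$, give
\[
\Pr(\text{unique recovery fails})\le e^{-\theta}\,\Ex e^{4\theta\|L(\Xi)\|_2}
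\le2N^2e^{-\theta+16\delta\theta^2}=2N^{2-4\beta}\le N^{-\beta}.
\]
This proves Theorem~\ref{thm:main}.\hfill$\Box$

\appendix
\section{Operator Exponential Moment Inequality}\label{app:mgf}
The following argument is due to Ahlswede and Winter~\cite{aw}. It uses the Golden--Thompson inequality~\cite[Sec.~IX.3]{bhatia}: $\tr e^{A+B}\le\tr(e^Ae^B)$ for real symmetric matrices $A$ and $B$.

\begin{lemma}\label{lem:mgf}
Let $Z_1,\dots,Z_m$ be i.i.d.\ symmetric $d\times d$ matrices such that $Z_1$ and $-Z_1$ have the same law, $\|Z_1\|_2\le\delta$, and $m\,\Ex Z_1^2\preccurlyeq\delta I$. Then $\Ex e^{t\|\sum_sZ_s\|_2}\le2d\,e^{\delta t^2}$ for $0<t\le1/\delta$.
\end{lemma}
\begin{proof}
Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\Ex e^{tZ_s}=\Ex\cosh(tZ_s)\preccurlyeq e^{\delta t^2/m}I$. Write $Y_j=Z_1+\dots+Z_j$. Golden--Thompson and independence give $\Ex\tr e^{tY_j}\le e^{\delta t^2/m}\,\Ex\tr e^{tY_{j-1}}$, so $\Ex\tr e^{tY_m}\le de^{\delta t^2}$. The same holds for $-Y_m$, and $e^{t\|Y_m\|_2}\le\tr e^{tY_m}+\tr e^{-tY_m}$.
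\end{proof}

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
All suprema are over $\Delta\in S$. Put $x_s=\Delta_{a_s}/\sqrt{p_{a_s}}$, and define $x_s'$ in the same way from an independent copy of $\Omega$. Then $\Ex\sum_s|x_s'|=\|\Delta\|_{(1)}=1$, whereas $\sum_s|x_s|=0$ if $\Delta$ vanishes on $\Omega$. Hence
\begin{align*}
e^\theta\Pr(\text{some }\Delta\in S\text{ vanishes on }\Omega)
&\le\Ex\sup e^{\theta(1-\sum_s|x_s|)}
\overset{(a)}{\le}\Ex\sup e^{\theta\sum_s(|x_s'|-|x_s|)}\\
&\overset{(b)}{=}\Ex\sup e^{\theta\sum_s\varepsilon_s(|x_s'|-|x_s|)}
\overset{(c)}{\le}\Ex\sup e^{2\theta\sum_s\varepsilon_s|x_s|}.
\end{align*}
Here $(a)$ is Jensen's inequality, $(b)$ exchanges the two copies of $a_s$ whenever $\varepsilon_s=-1$, and $(c)$ uses $e^{y+z}\le\frac12(e^{2y}+e^{2z})$.

It remains to remove the absolute values. For bounded functions $w\ge0$ and $x$ on $S$,
\[
\sup we^{|x|}=\max_\pm\,\sup we^{\pm x},\qquad\sup we^{-|x|}\le\min_\pm\,\sup we^{\pm x}.
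\]
Adding these gives $\Ex\sup we^{\varepsilon|x|}\le\Ex\sup we^{\varepsilon x}$ for a uniform sign $\varepsilon$. Apply this to each $s$ in turn, conditionally on $\Omega$ and the other signs. The exponent becomes $2\theta\sum_s\varepsilon_sx_s=2\theta\ip{\Xi}{\Delta}$.\hfill$\Box$

\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}
It suffices to check that
\begin{equation}\label{eq:orth}
\cB(\cW)\cB(\EM)=0\quad\text{for all }\cW\in T^\perp.
\end{equation}
Indeed, taking traces in \eqref{eq:orth} gives $\EM\in T$. The two symmetric matrices in \eqref{eq:orth} have orthogonal ranges, so $\dn{\cW}\le1$ implies $\dn{\EM\pm\cW}\le1$ by \eqref{eq:dual}. Then $\ip{\EM\pm\cW}{\cM}\le\an{\cM}=\ip{\EM}{\cM}$, which forces $\ip{\cW}{\cM}=0$. Consequently
\[
\an{\cM+\Delta}\ge\ip{\EM+\cW}{\cM+\Delta}=\an{\cM}+\ip{\EM+\cW}{\Delta}.
\]

\begin{asparaenum}[(a)]
\item Here \eqref{eq:orth} is the definition of $T$.
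\item Let $\Pi$ be block diagonal, with $k$th block the orthogonal projection onto $\col(U_k)$. Then $\cB(\cW)\Pi=0$ for $\cW\in T^\perp$, and $\cB(\EM)=\Pi\cB(\EM)\Pi$. This gives \eqref{eq:orth}. For existence, take any sign $\cE$ and replace $\cB(\cE)$ by $\Pi\cB(\cE)\Pi$. This preserves the inner product with $\cM\neq0$ and does not increase the dual norm, so the result is a sign of the required form. If all $U_k$ have rank $R$, the column and row spaces of $M_v$ are $\col(U_{r_v})$ and $\col(U_{c_v})$, so $T=T_2$.
\item After suitable transpositions the views tile one rectangular matrix, and by \eqref{eq:dual} the atomic norm is twice its nuclear norm. Let $F\Sigma Q^\top$ be the compact singular value decomposition of the matrix tiled by $\cM$. A set of vertices meeting every edge of $\cG$ contains one whole side. Together with the rank condition, this gives $T_1=\{AQ^\top+FB^\top:A,B\text{ arbitrary}\}$. If $2Y$ is a sign, then $\|Y\|_2=1$ and $\tr(\Sigma F^\top YQ)=\tr\Sigma$, which forces $YQ=F$ and $Y^\top F=Q$. So $Y-FQ^\top\in T_1^\perp$, and the only sign in $T_1$ is $2FQ^\top$. Every $W\in T_1^\perp$ has $F^\top W=0$ and $WQ=0$, and \eqref{eq:orth} follows.\hfill$\Box$
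\end{asparaenum}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Number the types along the path, and label each view by its two types. We regard a collective--matrix as a $2n\times2n$ matrix with one missing block,
\[
\cX=\begin{pmatrix}X_{12}&*\\X_{32}&X_{34}\end{pmatrix}.
\]
By \eqref{eq:dual}, $\dn{\cX}$ is half the spectral norm of the matrix obtained by setting $*=0$. By duality,
\begin{equation}\label{eq:fill}
\an{\cX}\le2\|\bar X\|_*\quad\text{for every matrix $\bar X$ obtained by filling in the missing block.}
\end{equation}

\paragraph{Construction.}
Let $\mathbf{1}\in\R^n$ be the all-ones vector and let $e_1$ be the first coordinate vector. Put
\[
u=\frac{\mathbf{1}}{\sqrt n},\qquad g=\frac{e_1-\mathbf{1}/n}{\sqrt n},\qquad\gamma=\sqrt{1-\|g\|_2^2}.
\]
Then $g\perp u$, $0<\|g\|_2<1$, and the entries of $g$ are at most $n^{-1/2}$ in absolute value. Define
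\[
F=\begin{pmatrix}u&0\\0&u\end{pmatrix},\qquad
Q=\begin{pmatrix}u&g\\0&\gamma u\end{pmatrix},\qquad
H=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Both $F$ and $Q$ have two orthonormal columns. Obtain $\cM$ and $\EM$ by deleting the upper right blocks of
\[
FHQ^\top=\begin{pmatrix}u(2u+g)^\top&\gamma uu^\top\\u(u+2g)^\top&2\gamma uu^\top\end{pmatrix}
\quad\text{and}\quad
2FQ^\top=\begin{pmatrix}2uu^\top&0\\2ug^\top&2\gamma uu^\top\end{pmatrix},
\]
respectively. The joint rank of $\cM$ is at most two, and it equals two because $\mathbb{M}_2$ has rank two. The block deleted from $2FQ^\top$ is zero, so $\dn{\EM}=1$ and $\ip{\EM}{\cM}=2\tr H=8$. By \eqref{eq:fill}, $\an{\cM}\le2\|H\|_*=8$. Thus $\an{\cM}=8$ and $\EM$ is a sign of $\cM$.

\paragraph{Incoherence.}
The row space of $\mathbb{M}_2$ is spanned by $(u,0)$ and $(0,u)$, and that of $\mathbb{M}_4$ by $u$. These spaces contain the rows of the corresponding entity matrices of $\EM$. Every edge meets $\{2,4\}$, so $\EM\in T_1\subseteq T_2$. The squared entries of $\EM$ are at most $4/n^2=32R/N^2$.

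Each view of $\cM$ is a nonzero multiple of $uy^\top$ for some $y\in\{2u+g,\,u+2g,\,u\}$. In each case $\|y\|_2\ge1$ and $|y_j|\le3/\sqrt n$. The space $T_2$ is the direct sum of the tangent spaces of these rank one matrices. As $m_k\le2n$, for $a=(v,i,j)$ we obtain
\[
\|P_{T_1}\cE^{(a)}\|_F^2\le\|P_{T_2}\cE^{(a)}\|_F^2\le u_i^2+\frac{y_j^2}{\|y\|_2^2}\le\frac{10}{n}\le\frac{5R}{m_{r_v}}+\frac{5R}{m_{c_v}}.
\]

\paragraph{Failure of recovery.}
Let $a$ be position $(1,1)$ of the view $X_{12}$. Put $f=(e_1,0)\in\R^{2n}$ and $w=(n^{-1/2},n^{1/2})\in\R^2$. The first $n$ coordinates of $Qw$ form the vector $u/\sqrt n+\sqrt n\,g=e_1$. Hence $(FH-tfw^\top)Q^\top$ is a filling of $\cM-t\cE^{(a)}$. On matrices of full column rank the nuclear norm $A\mapsto\tr\big((A^\top A)^{1/2}\big)$ is smooth, with gradient $A(A^\top A)^{-1/2}$. At $A=FH$ this gradient is $F$. So \eqref{eq:fill} gives, for fixed $n$ and $t\downarrow0$,
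\[
\an{\cM-t\cE^{(a)}}\le2\|FH-tfw^\top\|_*=8-2t\,f^\top Fw+O(t^2)=8-\frac{2t}{n}+O(t^2).
\]
For small $t>0$ this is less than $\an{\cM}$. Therefore $\cM$ can solve \eqref{eq:est} only if $a\in\Omega$. Under uniform sampling from the $3n^2$ positions, this has probability at most $|\Omega|/(3n^2)$.\hfill$\Box$

\end{document}
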